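\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,lined,ruled,noend]{algorithm2e}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mbs}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\br}[1]{\left\{#1\right\}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\KMP}{\textsc{$k$-Means++}}
\newcommand{\ALG}{\textsc{Subspaces++}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\begin{document}
\title{The Price of Seeding Beyond Lines in Projective Clustering}
\author{Claude}
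\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projective clustering asks for $k$ linear subspaces of dimension $j$ that minimize the sum of squared distances to $n$ given points. For lines ($j=1$), Statman, Rozenberg and Feldman obtain an $O(\log k)$-approximation by sampling $k$ points according to their squared distances, and they build a coreset by sampling until the cost falls below a threshold. We show that this guarantee does not extend from lines to planes. Already for two planes in $\REAL^3$, an algorithm that reads its input through squared-distance samples needs $\Omega(n)$ of them in the worst case, whatever approximation factor and number of extra subspaces are fixed in advance.

We then determine the number of samples in terms of the ratio $K$ between the initial cost and the threshold. Let $k,j\geq2$, let the threshold be at least a large constant times $j$ times the optimum, and let $K$ be large in terms of $k$ and $j$. Then the direct extension of the line algorithm draws $\Theta(kj\sqrt{\log K})$ points in expectation in the worst case. No squared-distance sampler that holds $(kj\log K)^{O(j)}$ subspaces at a time improves this by more than a factor of $O(\sqrt{\log(kj\log K)})$.
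\end{abstract}

\section{Introduction}

\paragraph{\textbf{Clustering and seeding}}
The \KMP{} algorithm~\cite{AV} picks centers one at a time. Each center is an input point, drawn with probability proportional to its squared distance from the earlier centers. After $k$ samples the expected cost is within $O(\log k)$ of the optimal $k$-means cost, and the exact ratio was recently found by Reddy~\cite{Reddy}. After $O(k)$ samples it is within a constant factor~\cite{ADK,Wei,MRS}. These numbers of samples depend neither on the size of the input nor on its range of scales.

\paragraph{\textbf{Lines and coresets}}
Statman, Rozenberg and Feldman~\cite{SRF} apply this method to clustering by $k$ lines through the origin, and obtain an $O(\log k)$-approximation from $k$ samples. To build a coreset for projective clustering, they keep sampling until the cost is below a threshold $a$, and represent the input by the sampled lines. The size of the coreset is the number of samples.

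If $a$ exceeds the cost of the best $k$ lines by a sufficiently large constant factor, then $O(k)$ squared-distance samples suffice with constant probability. Indeed, the map $p\mapsto pp^T/(\sqrt2\norm{p}^2)$ with weights $\norm p^2$ turns squared distances to lines into weighted $k$-means costs, so~\cite{ADK,Wei,MRS} apply. Some such factor is necessary. The $n$ points $\mathbf e_0+\mathbf e_i$ in $\REAL^{n+1}$ have cost $n$ for the line through $\mathbf e_0$, while $t$ sampled lines leave a cost of $3(n-t)/2$. So for $a=n$ the loop runs at least $n/3$ times, although one line suffices. In particular, the size bound in~\cite{SRF}, which is $O(\log n)$ times the least number of lines that meet the threshold, requires a slack in the threshold.

\paragraph{\textbf{Subspaces}}
Lines may be a poor summary even of points that lie in one plane. The obvious way to improve the results of~\cite{SRF} is thus to sample by the distance to a union of $j$-dimensional subspaces. The list of contributions in~\cite{SRF} mentions an $O(\log k)$-approximation for general $j$, but the approximation theorem there is for $j=1$. For $j=2$ it is NP-hard to decide whether the optimum is zero~\cite{MT}. This says nothing about constant $k$, or about algorithms that may return more than $k$ subspaces.

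There are reasons to expect sampling to work. For $k=1$, Deshpande and Vempala~\cite{DV} proved that $j$ adaptive samples give a $(j+1)!$-approximation in expectation. For general $k$, sampling by the distance to the span of all earlier samples finds a low-dimensional space that contains a good solution~\cite{DVa}. A farthest-first rule for selecting points from a union of subspaces was suggested in~\cite{YLRV}. The bi-criteria approximations of~\cite{FFSS,FL} use a different kind of access to the input. They sample uniformly, discard the closest points, and repeat for $O(\log n)$ rounds.

\paragraph{\textbf{Lower bounds for seeding}}
The lower bounds in~\cite{AV,MRS,Reddy} concern the approximation factor for point centers, and they become constant once $2k$ samples are allowed. The closest result that we know is by Rozho\v{n}~\cite{Roz}, following~\cite{BLK}. It states that the parallel version of \KMP{} needs $\Theta(\log K/\log\log K)$ \emph{rounds} in the worst case, where $K$ is the ratio between the initial and the target cost, and $k$ grows with $K$. That dependence on $K$ disappears when the points are sampled one at a time. We are not aware of an earlier lower bound for sequential squared-distance sampling that is unbounded for fixed $k$ and $j$ and holds for every approximation factor.

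\subsection{Our contribution}
Suppose that the threshold $a$ is at least $\alpha$ times the cost of the best $k$ subspaces of dimension $j$, and that the sum of squared norms of the points is at most $Ka$. We ask how many samples are needed to reach cost $a$ when extra subspaces are allowed. As explained above, if $j=1$ or $k=1$, and $\alpha$ is large in terms of $j$, then the answer is independent of $n$ and $K$. We show that these are the only such cases. For $k,j\geq 2$ we prove the following.
\begin{enumerate}
\item \emph{A lower bound for every sampler.} Suppose that an algorithm may sample by the squared distance to any $s$ subspaces of dimension at most $j$, and may return any $s$ such subspaces. For every $s$ and $\alpha$ it needs more than $n/4$ samples on some $n$-point inputs, even for $k=j=2$ in $\REAL^3$; see Theorem~\ref{thm:lower}. If $s=(kj\log K)^{O(j)}$ and $K$ is large in terms of $k$, $j$ and $\alpha$, it needs
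\[
\Omega\left(kj\sqrt{\frac{\log K}{\log(kj\log K)}}\right)
\]
samples; see Corollary~\ref{cor:lower}.
\item \emph{An upper bound.} Consider the algorithm that samples by the distance to all subspaces spanned by at most $j$ earlier samples. For $\alpha\geq2^{16}j$ it stops after $O(kj(1+\sqrt{\log K}))$ samples in expectation, for all $n$ and $d$; see Theorem~\ref{thm:upper}.
\item \emph{A tight example.} For $\alpha\geq2^{16}j$, and $\log K$ at least a large constant times $j\log^2(kj)+\log\alpha$, the worst-case expected number of samples of this algorithm, over all dimensions, is
\[
\Theta\left(kj\cdot\min\br{\sqrt{\log K},\ \frac{\log K}{\log\alpha}}\right);
\]
see Theorem~\ref{thm:tight}.
\end{enumerate}

The lower bounds use the fact that two planes, unlike two lines, can share a direction. A cluster may contain longer and longer points that approach such a direction. Only the longest point determines the plane of the cluster accurately. However, this point is so close to the other plane that it is sampled last.

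Levels of geometrically decreasing cost, and the balancing of two measures of progress, also appear in~\cite{Roz}. Our upper bound combines several known tools: a determinant potential as in streaming ellipsoidal rounding~\cite{MMO,WY}, backwards analysis~\cite{Seidel}, the first-moment bound for increasing subsequences~\cite{Ham}, and rejection sampling, which was used for seeding in~\cite{CLNSS}. The proofs are self-contained.

\section{Lower bound for sampling algorithms}
In this section we define the sampling model and a random input on which every algorithm in this model is slow; see Theorem~\ref{thm:lower}. All subspaces are linear unless stated otherwise, and $[m]=\br{1,\ldots,m}$. We omit weights, since a point $p$ of weight $w$ has the same cost as $\sqrt w\,p$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute from here on.

\begin{Definition}[$\cost$, $\opt$ and instances]\label{def:cost}
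For $j\in[d]$, let $\mbs(j)$ be the set of subspaces of $\REAL^d$ of dimension at most $j$. For a finite set $P\subset\REAL^d$ and a finite non-empty $S\subseteq\mbs(j)$, let $\dist(p,S)=\min_{W\in S}\dist(p,W)$ and
\[
\cost(P,S)=\sum_{p\in P}\dist^2(p,S),\qquad
\opt(P,k,j)=\min_{S\subseteq\mbs(j),\,|S|\leq k}\cost(P,S),\qquad
\norm P^2=\sum_{p\in P}\norm p^2.
\]
For $\alpha,K\geq1$, a pair $(P,a)$ with $a>0$ is a \emph{$(k,j,\alpha,K)$-instance} if
\[
\alpha\cdot\opt(P,k,j)\leq a\qquad\text{and}\qquad\norm P^2\leq Ka.
\]
\end{Definition}

\begin{Definition}[sampler]\label{def:sampler}
An \emph{$(s,T)$-sampler} consists of a randomized algorithm and an answering rule. The algorithm has unlimited computing power and knows all the parameters, including $a$, but not $P=\br{p_1,\ldots,p_n}$. In step $m\in[T]$ it chooses a non-empty set $S_m\subseteq\mbs(j)$ of at most $s$ subspaces, as a measurable function of its random bits and the earlier answers. It receives an index $i_m\in[n]$, the point $p_{i_m}$, and a \emph{hint} $h_m\in[s]$.

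The answering rule may depend on $P$ and on the whole past. The only requirement is that, conditioned on these, if $\cost(P,S_m)>0$ then
\begin{equation}\label{eq:rule}
\Pr(i_m=i)\leq\frac{2\,\dist^2(p_i,S_m)}{\cost(P,S_m)}\qquad\text{for every }i\in[n].
\end{equation}
At the end the algorithm returns one more such set $S_{T+1}$. It \emph{succeeds} if $\cost(P,S_{T+1})\leq a$.
\end{Definition}

The subspaces need not be spanned by input points, and need not be kept from one step to the next. The factor $2$ in~\eqref{eq:rule} admits the distance function of~\cite{SRF}. With the weights $\norm p^2$ that are used in its analysis, that function lies between $\dist^2$ and $2\,\dist^2$. The hint may carry the outcome of a stopping test, or a rounded value of the cost.

\begin{Lemma}\label{lem:ball}
Let $1\leq r<d$, let $g$ be uniform in the unit ball of $\REAL^d$, and let $A$ be an affine subspace of dimension at most $d-r$. Then $\Pr(\dist(g,A)\leq\delta)\leq(3d\delta)^r$ for every $\delta>0$.
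\end{Lemma}
\begin{proof}
We may assume that $\dim A=d-r$. The points of the unit ball within distance $\delta$ of $A$ lie in the product of an $r$-ball of radius $\delta$ and a $(d-r)$-ball of radius $1$. The unit ball contains the product of an $r$-ball of radius $1/d$ and a $(d-r)$-ball of radius $1-1/d$. The ratio between the volumes of these products is $(d\delta)^r(1-1/d)^{-(d-r)}\leq e(d\delta)^r$.
\end{proof}

\begin{Definition}[the random input]\label{def:input}
Let $k,j,L\geq2$, $r\in[j-1]$ and $s\geq1$ be integers, and let $\alpha\geq1$. Put
\begin{gather*}
d=j+r,\qquad N=(k-1)(j-r),\qquad n=2NL,\qquad a=\alpha n,\\
\rho=\frac1{16ns},\qquad \delta=\frac{(\rho/s)^{1/r}}{3d},\qquad \eta=\frac{\rho}{3ds},\qquad M=\frac{8n}\delta,\\
D_t=\frac{\sqrt a}{\delta}M^{L-t}\ \text{ for }t\in[L],\qquad X=(3D_1)^L,\qquad H=\frac{8nX}\eta.
\end{gather*}
Let $V\subset\REAL^d$ be a fixed $j$-dimensional subspace, and let $\pi$ be the orthogonal projection on $V$. The set $P$ consists of the following $n$ points, indexed in a fixed order.
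\begin{itemize}
\item There are $NL$ \emph{anchors}, each uniform in the ball of radius $H$ around the origin in $V$.
\item There are $N$ \emph{chains} of $L$ points. For $i\in[N]$, put $p_{i,0}=0$, which is not included in $P$. The point of chain $i$ at \emph{level} $t\in[L]$ is
\begin{equation}\label{eq:chain}
p_{i,t}=2D_t\,\pi(p_{i,t-1})+D_t\,g_{i,t},
\end{equation}
where $g_{i,t}$ is uniform in the unit ball of $\REAL^d$.
\end{itemize}
The anchors and the vectors $g_{i,t}$ are all independent.
\end{Definition}

\begin{Lemma}\label{lem:instance}
The pair $(P,a)$ of Definition~\ref{def:input} is always a $(k,j,\alpha,H^2)$-instance, and every chain point has norm at most $X$. Moreover,
\begin{equation}\label{eq:logK}
\ln(H^2)=O\left(L^2\Big(\ln(nd)+\frac{\ln s}{r}\Big)+L\ln\alpha+\ln s\right).
\end{equation}
\end{Lemma}
\begin{proof}
Let $\ell_i$ be the span of $\pi(p_{i,L})$. Applying $\pi$ to~\eqref{eq:chain} and dividing by $2D_t$ gives
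\[
\dist(\pi(p_{i,t-1}),\ell_i)\leq\frac{\dist(\pi(p_{i,t}),\ell_i)}{2D_t}+\frac12.
\]
Since $D_t\geq1$, downward induction on $t$ yields $\dist(\pi(p_{i,t}),\ell_i)\leq1$ for every $t$. So all of chain $i$ is within distance $1$ of $\ell_i+V^\perp$.

Partition the chains into $k-1$ groups of size $j-r$. For each group, the sum of $V^\perp$ and the spaces $\ell_i$ of the group has dimension at most $j$. These $k-1$ subspaces, together with $V$, show that $\opt(P,k,j)\leq NL\leq a/\alpha$.

By~\eqref{eq:chain} and induction, $\norm{p_{i,t}}\leq(3D_1)^t\leq X$. Hence $\norm P^2\leq nH^2\leq H^2a$. Finally, \eqref{eq:logK} follows from $D_1\leq\sqrt\alpha M^L$, $\ln M=O(\ln(nd)+(\ln s)/r)$ and $\ln(8n/\eta)=O(\ln(nds))$.
\end{proof}

The next lemma shows that a sampler cannot guess where the unseen points are. Define the \emph{tilt} of a subspace $W$, and of a set $S$ of subspaces, by
\[
\theta(W)=\max_{v\in V,\,\norm v=1}\dist(v,W),\qquad\theta(S)=\min_{W\in S}\theta(W).
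\]
For $t\in[L]$, let $m_t$ be the first step in which the sampler receives a chain point of level larger than $t$. If there is no such step, let $m_t=T+1$.

\begin{Lemma}\label{lem:guess}
Run an $(s,T)$-sampler with $T\leq n/4$ on the random input. Each of the following events has probability at most $1/16$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For some $m\in[T]$, every anchor $b$ satisfies $\dist(b,S_m)<\eta H\theta(S_m)$.
\item For every $t\in[L]$ and $i\in[N]$ we have $\dist(p_{i,t},S_{m_t})\leq\delta D_t$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Fix the random bits of the algorithm. A \emph{transcript} is a sequence $\tau=(i_1,h_1,\ldots,i_T,h_T)$ of indices and hints. There are at most $(ns)^{n/4}$ transcripts. Call a point \emph{seen} if its index appears in $\tau$. At least $n/4$ anchors and at least $n/4$ chain points are unseen.

Let $S_m^\tau$ be the set that the algorithm would choose in step $m$ if its earlier answers were the indices and hints of $\tau$, together with the corresponding points of $P$. This set is defined whether or not $\tau$ occurs, and it is a function of $p_{i_1},\ldots,p_{i_{m-1}}$ only. For each fixed $\tau$ we bound the probability, over $P$, of the two events with $S_m^\tau$ in place of $S_m$. We then sum over $\tau$. We do not condition on $\tau$ being the actual transcript.

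(i) Fix $\tau$ and $m$, and condition on the seen points. This determines $S=S_m^\tau$, and leaves the unseen anchors independent and uniform. Let $b=Hg$ be one of them and let $W\in S$. The projection on $W^\perp$, restricted to $V$, has largest singular value $\theta(W)$. If $v\in V$ is a corresponding unit right singular vector, then
\[
\dist(b,W)\geq H\theta(W)|\ip{g,v}|\geq H\theta(S)|\ip{g,v}|.
\]
By Lemma~\ref{lem:ball}, applied to a hyperplane of $V$, we have $\Pr(|\ip{g,v}|<\eta)\leq3j\eta$. Summing over $W\in S$ gives $\Pr(\dist(b,S)<\eta H\theta(S))\leq 3js\eta\leq\rho$. Hence the probability of (i) is at most
\[
T(ns)^{n/4}\rho^{n/4}\leq\frac n4\cdot16^{-n/4}\leq\frac1{16},
\]
where the last inequality holds since $n\geq4$.

(ii) Fix $\tau$, which determines $m_1,\ldots,m_L$. Expose the anchors first, and then the levels $1,\ldots,L$ in this order. Within each level, expose the seen points before the unseen ones.

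Consider the moment just before an unseen point $p_{i,t}$ is exposed. By the definition of $m_t$, the set $S_{m_t}^\tau$ depends only on anchors and on seen points of level at most $t$, so it is already determined. By~\eqref{eq:chain}, the point $p_{i,t}$ is conditionally uniform in a ball of radius $D_t$ with a known center. Every subspace in $S_{m_t}^\tau$ has dimension at most $d-r$. So by Lemma~\ref{lem:ball}, the conditional probability that $\dist(p_{i,t},S_{m_t}^\tau)\leq\delta D_t$ is at most $s(3d\delta)^r=\rho$.

Multiplying over the unseen chain points and summing over $\tau$, the probability of (ii) is at most $(ns\rho)^{n/4}\leq1/16$.
\end{proof}

\begin{Theorem}[Lower bound for every sampler]\label{thm:lower}
Let $k,j,L\geq2$, $r\in[j-1]$ and $s\geq1$ be integers, let $\alpha\geq1$, and let $n=2(k-1)(j-r)L$. There is $K$ with
\[
\ln K=O\left(L^2\Big(\ln(nj)+\frac{\ln s}{r}\Big)+L\ln\alpha+\ln s\right)
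\]
such that the following holds. For every $(s,T)$-sampler with $T\leq n/4$, there is a $(k,j,\alpha,K)$-instance of $n$ points in $\REAL^{j+r}$ on which it succeeds with probability less than $1/4$.

In particular, for $k=j=2$ this holds in $\REAL^3$ for every even $n\geq4$, every $s$ and every $\alpha$.
\end{Theorem}
\begin{proof}
Let $K=H^2$. By Lemma~\ref{lem:instance} and averaging, it suffices to bound the probability of success on the random input.

Let $\mu_m=\max_{p\in P}\dist(p,S_m)$. Call step $m\in[T]$ \emph{lucky} if $\mu_m>0$ and the received point is within distance $\mu_m/(4n)$ of $S_m$. Since $\cost(P,S_m)\geq\mu_m^2$, inequality~\eqref{eq:rule} shows that a step is lucky with probability at most $2n/(4n)^2=1/(8n)$. So with probability at least $1-\frac1{32}-\frac2{16}>\frac34$, no step is lucky and neither event of Lemma~\ref{lem:guess} occurs. We prove that in this case the sampler fails.

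Since event (ii) does not occur, there are $i$ and $t$ such that $m=m_t$ satisfies
\begin{equation}\label{eq:far}
\dist(p_{i,t},S_m)>\delta D_t.
\end{equation}
Suppose that $m\leq T$, and let $q$ be the point received in step $m$. Its level is larger than $t$, so $\norm{q-\pi(q)}\leq D_t/M$ by~\eqref{eq:chain}. Therefore
\begin{align}
\dist(q,S_m)&\leq\theta(S_m)X+\frac{D_t}M\label{eq:l1}\\
&\leq\frac{\mu_mX}{\eta H}+\frac{\mu_m}{\delta M}=\frac{\mu_m}{4n},\label{eq:l2}
\end{align}
where~\eqref{eq:l1} holds by taking the subspace of least tilt in $S_m$ and using $\norm{\pi(q)}\leq X$, and~\eqref{eq:l2} holds by~\eqref{eq:far} and since event (i) does not occur. Thus step $m$ is lucky, which is a contradiction. Hence $m=T+1$, and~\eqref{eq:far} gives $\cost(P,S_{T+1})>(\delta D_L)^2=a$.
\end{proof}

\begin{Corollary}\label{cor:lower}
For every $c\geq1$ there is $c'\geq1$ with the following property. Let $k,j\geq2$, $K\geq3$ and $\Lambda=kj\ln K$. Suppose that $\ln K\geq c'j\ln\Lambda$, $1\leq\alpha\leq e^{\sqrt{\ln K}}$ and $s\leq\Lambda^{cj}$. If an $(s,T)$-sampler succeeds with probability at least $1/4$ on every $(k,j,\alpha,K)$-instance in $\REAL^{j+\lfloor j/2\rfloor}$, then
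\[
T\geq\frac{kj}{c'}\sqrt{\frac{\ln K}{\ln\Lambda}}.
\]
\end{Corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $r=\lfloor j/2\rfloor\geq j/3$ and $L=\lfloor\beta\sqrt{\ln K/\ln\Lambda}\rfloor$, where $\beta\in(0,1)$. We have $n\leq2\Lambda$ and $(\ln s)/r\leq3c\ln\Lambda$. So the bound on the logarithm in the theorem is $O(c\beta^2+\beta+c/c')\cdot\ln K$. Choose $\beta$ small in terms of $c$, and then $c'$ large. Then this bound is at most $\ln K$, and $L\geq2$. The theorem gives $T>n/4\geq kjL/8$, which implies the claim for large $c'$.
\end{proof}

\section{Seeding for $k$ $j$-subspaces}
In this section we extend the sampling loop of~\cite{SRF} to $j$-dimensional subspaces, with exact squared distances; see Algorithm~\ref{alg}. We prove that it nearly attains the bound of Corollary~\ref{cor:lower}; see Theorem~\ref{thm:upper}. While the cost is far above the optimum, each sample is likely to increase a determinant by a large factor. Afterwards we use the fact that $O(kj)$ samples are likely to halve the cost.

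\begin{Definition}\label{def:span}
For a finite $C\subset\REAL^d$, let $\spn_j(C)=\br{\spn(B):B\subseteq C,\ |B|\leq j}$. In particular, $\spn_j(\emptyset)$ consists of the zero subspace.
\end{Definition}

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\caption{\ALG$(P,j,a)$; see Theorem~\ref{thm:upper}}\label{alg}
\Input{A finite set $P\subset\REAL^d$, an integer $j\in[d]$ and a threshold $a>0$.}
\Output{$C\subseteq P$ such that $\cost(P,\spn_j(C))\leq a$.}
$C\gets\emptyset$\\
\While{$\cost(P,\spn_j(C))>a$}{
Draw $p\in P$ with probability $\dist^2(p,\spn_j(C))/\cost(P,\spn_j(C))$\\
$C\gets C\cup\br p$}
\Return $C$
\end{algorithm}

The \emph{current cost} $\cost(P,\spn_j(C))$ never increases, and there are at most $|P|$ iterations. The algorithm does not use $k$. For the analysis, fix $k$ optimal subspaces of dimension exactly $j$, and write $\opt=\opt(P,k,j)$. Partition $P$ into $k$ \emph{clusters} by assigning each point to a closest optimal subspace. Write $p=x(p)+\xi(p)$, where $x(p)$ is the projection of $p$ on that subspace. Then $\sum_{p\in P}\norm{\xi(p)}^2=\opt$.

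\begin{Definition}[fresh sequence]\label{def:fresh}
A \emph{scaled point} is a vector $q=\lambda p$, given together with $p\in P$ and $\lambda>0$. It belongs to the cluster of $p$, and we put $x(q)=\lambda x(p)$ and $\xi(q)=\lambda\xi(p)$. For $R\geq128$, a sequence $q_1,\ldots,q_m$ of scaled points is \emph{$R$-fresh} if for every $t\in[m]$,
\[
\norm{\xi(q_t)}^2\leq\frac1{Rj}\qquad\text{and}\qquad\dist\big(q_t,\spn_j(\br{q_1,\ldots,q_{t-1}})\big)\geq1.
\]
\end{Definition}
Every subsequence of an $R$-fresh sequence is $R$-fresh.

\begin{Lemma}\label{lem:sparse}
Let $q,q_1,\ldots,q_m$ be scaled points of one cluster, each with $\norm{\xi(\cdot)}\leq\eps$. If $x(q)=v+\sum_ic_ix(q_i)$ for some $v\in\REAL^d$ and $c\in\REAL^m$, then
\[
\dist\big(q,\spn_j(\br{q_1,\ldots,q_m})\big)\leq\norm v+\eps(1+\norm c_1).
\]
\end{Lemma}
\begin{proof}
Among the vectors $c'$ that satisfy $\sum_ic_i'x(q_i)=\sum_ic_ix(q_i)$ and have the least $\ell_1$-norm, take one with the smallest support. The vectors $x(q_i)$ in this support are linearly independent. Otherwise, move $c'$ along a linear dependency. Its $\ell_1$-norm changes linearly until a coordinate vanishes, so by minimality it stays constant, and we obtain a smaller support. Hence $c'$ has at most $j$ non-zero entries. The claim follows from $q-\sum_ic_i'q_i=v+\xi(q)-\sum_ic_i'\xi(q_i)$.
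\end{proof}

\begin{Lemma}\label{lem:det}
Let $R\geq128$ and $B\geq1$. An $R$-fresh sequence whose points have squared norms at most $B$ has length at most $2kj(1+\ln B/\ln R)$.
\end{Lemma}
\begin{proof}
Let $\eps=1/\sqrt{Rj}$, and let $q_1,\ldots,q_m$ be the subsequence that belongs to one cluster. Identify the optimal subspace of this cluster with $\REAL^j$, and let $x_t=x(q_t)$. Define
\[
A_0=\eps^2I,\qquad A_t=\frac{jA_{t-1}+x_tx_t^T}{j+1}.
\]
Let $Q_t$ be the convex hull of $\pm x_1,\ldots,\pm x_t$ and the ball of radius $\eps$ around the origin. For every $u\in\REAL^j$,
\[
\sqrt{u^TA_tu}\leq\max\br{\eps\norm u,\ |\ip{u,x_1}|,\ldots,|\ip{u,x_t}|}.
\]
The two sides are the support functions of the ellipsoid $\br{y:y^TA_t^{-1}y\leq1}$ and of $Q_t$. So this ellipsoid is contained in $Q_t$.

Let $g_t=(x_t^TA_{t-1}^{-1}x_t)^{1/2}$. Then $x_t\in g_tQ_{t-1}$, so $x_t=v+\sum_{i<t}c_ix_i$ with $\norm v/\eps+\norm c_1\leq g_t$. By freshness and Lemma~\ref{lem:sparse} we have $1\leq\eps(1+g_t)$, and thus $g_t\geq1/(2\eps)$. Therefore
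\[
\frac{\det A_t}{\det A_{t-1}}=\Big(\frac j{j+1}\Big)^j\Big(1+\frac{g_t^2}j\Big)\geq\frac R{4e}\geq\sqrt R,
\]
where the equality is the matrix determinant lemma, and the last inequality holds since $R\geq128$.

On the other hand, the trace of $A_m$ is at most $\max\br{j\eps^2,B}=B$, so $\det A_m\leq(B/j)^j$. Hence $R^{m/2}\leq\det A_m/\det A_0\leq(BR)^j$, that is, $m\leq2j(1+\ln B/\ln R)$. Summing over the $k$ clusters proves the lemma.
\end{proof}

\begin{Corollary}\label{cor:early}
Let $R\geq128$, and let $b\geq\max\br{a,\,4Rj\cdot\opt}$ satisfy $b<\norm P^2$. The expected number of iterations of Algorithm~\ref{alg} that start with a current cost above $b$ is at most
\[
4kj\left(1+\frac{\ln(4\norm P^2/b)}{\ln R}\right).
\]
\end{Corollary}
\begin{proof}
In such an iteration let $p$ be the sampled point, and let $q=p/\dist(p,\spn_j(C))$, where $C$ is the set before $p$ is added. Conditioned on the past,
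\[
\E\norm{\xi(q)}^2\leq\frac\opt b\leq\frac1{4Rj}\qquad\text{and}\qquad\E\norm q^2\leq\frac{\norm P^2}b.
\]
Call the iteration good if $\norm{\xi(q)}^2\leq1/(Rj)$ and $\norm q^2\leq4\norm P^2/b$. By Markov's inequality, it is good with conditional probability at least $1/2$. So the expected number of these iterations is at most twice the expected number of good ones. Since $\dist(q,\spn_j(C))=1$, the points $q$ of the good iterations form an $R$-fresh sequence, and Lemma~\ref{lem:det} bounds its length.
\end{proof}

For independent points we can bound the length of a fresh sequence without any bound on the norms.

\begin{Lemma}\label{lem:iid}
Let $m=256kj$, and let $q_1,\ldots,q_m$ be independent samples from one distribution over finitely many scaled points. The probability that this sequence is $1024$-fresh is at most $(e/128)^m$.
\end{Lemma}
\begin{proof}
Let $\eps^2=1/(1024j)$. Consider a list of $t\leq m$ scaled points, each with $\norm{\xi(\cdot)}\leq\eps$. Call an entry \emph{isolated} if its distance from $\spn_j$ of the other entries is at least $1$. We first prove that at most $2kj$ entries are isolated.

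Let $x_1,\ldots,x_{t'}$ be the projections $x(\cdot)$ of the entries from one cluster, and let $Z$ be the matrix that has these rows. Let $\Pi\in\REAL^{t'\times t'}$ be the orthogonal projection on the column space of $Z$. Since $\Pi Z=Z$ and $\Pi^2=\Pi=\Pi^T$,
\[
(1-\Pi_{ii})x_i=\sum_{l\neq i}\Pi_{il}x_l\qquad\text{and}\qquad\sum_{l\neq i}\Pi_{il}^2=\Pi_{ii}(1-\Pi_{ii}).
\]
So if $\Pi_{ii}<1$, then $x_i=\sum_{l\neq i}c_lx_l$ with $\norm c_1^2\leq t'\Pi_{ii}/(1-\Pi_{ii})$, by the Cauchy--Schwarz inequality. If entry $i$ is also isolated, then $\norm c_1\geq1/(2\eps)$ by Lemma~\ref{lem:sparse}. Hence every isolated entry satisfies $\Pi_{ii}\geq1/(1+4\eps^2t')$, which is also true when $\Pi_{ii}=1$. The trace of $\Pi$ is at most $j$, so the cluster has at most $j(1+4\eps^2t')=j+t'/256$ isolated entries. The total over all clusters is at most $kj+t/256\leq2kj$.

Permuting $q_1,\ldots,q_m$ uniformly at random does not change their joint distribution. So it suffices to prove the bound for a random order of a fixed list. We may assume that all its entries have $\norm{\xi(\cdot)}\leq\eps$, since otherwise no order is fresh. Fill the positions $m,m-1,\ldots,1$ in turn. The entry at position $t$ is uniform among the $t$ remaining entries, and freshness requires it to be isolated among them. Thus the probability is at most
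\[
\prod_{t=1}^m\frac{2kj}t=\frac{(2kj)^m}{m!}\leq\Big(\frac{2ekj}m\Big)^m=\Big(\frac e{128}\Big)^m.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:half}
Suppose that the current cost of Algorithm~\ref{alg} is $\Phi>0$, where $\Phi\geq2^{16}j\cdot\opt$. Then, with probability at least $1/2$, within the next $2048kj$ iterations the algorithm stops or its cost becomes at most $\Phi/2$.
\end{Lemma}
\begin{proof}
We may ignore the threshold, and let the algorithm run as long as its cost is positive. Let $f(p)$ be the squared distance from $p$ to $\spn_j(C)$ at the present moment, and let $m=256kj$.

We simulate the algorithm by rejection sampling. Draw independent \emph{proposals} $(p_t,U_t)$, where $p_t=p$ with probability $f(p)/\Phi$, and $U_t$ is independent of $p_t$ and uniform in $[0,1]$. Accept proposal $t$, and add $p_t$ to $C$, if
\[
U_tf(p_t)<\dist^2(p_t,\spn_j(C)),
\]
where $C$ includes the points accepted so far. Since distances only decrease, a point $p$ is proposed and accepted with probability $\dist^2(p,\spn_j(C))/\Phi$. So the accepted points are distributed as the samples of the algorithm. It therefore suffices to bound the probability of the event $F$ that the cost is still above $\Phi/2$ after $8m$ proposals.

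The scaled points $q_t=\sqrt{8/f(p_t)}\,p_t$ are independent and identically distributed, and
\[
\E\norm{\xi(q_t)}^2\leq\frac{8\,\opt}\Phi\leq\frac1{8\cdot1024j}.
\]
Call proposal $t$ good if it is accepted, $U_t\geq1/8$, and $\norm{\xi(q_t)}^2\leq1/(1024j)$. A good proposal satisfies $\dist^2(q_t,\spn_j(C))>8U_t\geq1$ just before it is accepted. Hence the points $q_t$ of the good proposals form a $1024$-fresh sequence. By Lemma~\ref{lem:iid} and a union bound over the sets of $m$ positions, the probability that at least $m$ of the first $8m$ proposals are good is at most
\[
\binom{8m}m\Big(\frac e{128}\Big)^m\leq\Big(\frac{e^2}{16}\Big)^m\leq2^{-m}.
\]

As long as the cost is above $\Phi/2$, a proposal is good with conditional probability at least $\frac12-\frac18-\frac18=\frac14$. Let $G$ count those of the first $8m$ proposals that are good or are made when the cost is at most $\Phi/2$. Then $G$ stochastically dominates a binomial variable with parameters $8m$ and $1/4$, and Chebyshev's inequality gives $\Pr(G<m)\leq3/(2m)$. On the event $F$, the variable $G$ equals the number of good proposals. Thus $\Pr(F)\leq2^{-m}+3/(2m)<1/2$.
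\end{proof}

\begin{Theorem}[Number of samples]\label{thm:upper}
Let $k,j\geq1$ and $\alpha\geq2^{16}j$. Let $(P,a)$ be a $(k,j,\alpha,K)$-instance of $n$ points in $\REAL^d$, and let $C$ be the output of a call to \ALG$(P,j,a)$; see Algorithm~\ref{alg}. Then $\cost(P,\spn_j(C))\leq a$ and
\[
\E|C|=O\left(kj\Big(1+\min\Big\{\sqrt{\ln K},\ \frac{\ln K}{\ln(\alpha/j)}\Big\}\Big)\right).
\]
Moreover, $|\spn_j(C)|\leq(|C|+1)^j$, and the call takes $O(ndj(|C|+1)^j)$ arithmetic operations.
\end{Theorem}
\begin{proof}
Let $u\geq0$ be an integer, $b=2^ua$ and $R=2^u\alpha/(4j)$. Then $R\geq128$ and $b\geq4Rj\cdot\opt$. By Corollary~\ref{cor:early}, the cost is at most $b$ after at most $4kj(1+\ln(4K)/\ln R)$ iterations in expectation. This holds trivially if $b\geq\norm P^2$.

Split the remaining iterations into blocks of $2048kj$. Every block starts with a cost above $a\geq2^{16}j\cdot\opt$. By Lemma~\ref{lem:half}, with conditional probability at least $1/2$ it halves the cost or ends the run. The run is over after $u$ such blocks, so the expected number of blocks is at most $2u$. Altogether,
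\[
\E|C|\leq4kj\left(1+\frac{\ln(4K)}{u\ln2+\ln(\alpha/(4j))}\right)+4096\,kju.
\]
The choices $u=\lceil\sqrt{\ln K}\rceil$ and $u=0$ give the two bounds.

The set $C$ has at most $(|C|+1)^j$ subsets of size at most $j$. For each of them we compute an orthogonal basis once, and update the $n$ distances, in $O(ndj)$ operations.
\end{proof}

Let $K\geq3$ and $\alpha\geq2^{16}j$. By Markov's inequality, Algorithm~\ref{alg} truncated after $T=O(kj\sqrt{\ln K})$ iterations is a $((T+1)^j,T)$-sampler that succeeds with probability at least $1/2$. So for these $\alpha$, Corollary~\ref{cor:lower} is tight up to a factor of $O(\sqrt{\ln(kj\ln K)})$.

\section{A tight example}
In this section we remove the last factor for Algorithm~\ref{alg} itself; see Theorem~\ref{thm:tight}. This algorithm uses only subspaces that are spanned by its samples, so the input need not be random, and consecutive levels may differ in cost by only a constant factor.

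\begin{Lemma}\label{lem:general}
Let $k,j\geq2$ and $\gamma=(2kj)^{-j}$. There are unit vectors $z_1,\ldots,z_{kj}\in\REAL^j$ such that each of them is at distance at least $\gamma$ from the span of any $j-1$ others.
\end{Lemma}
\begin{proof}
Let $\zeta_i=i/(kj)$, and let $z_i$ be the vector $(1,\zeta_i,\ldots,\zeta_i^{j-1})$ divided by its norm, which is at most $\sqrt j$. For a set $I$ of $j-1$ indices, let $v$ be the coefficient vector of the polynomial $\prod_{l\in I}(\zeta-\zeta_l)$. Then $v$ is orthogonal to $z_l$ for every $l\in I$, and $\norm v\leq2^{j-1}$. For $i\notin I$ we get $|\ip{v,z_i}|/\norm v\geq(2kj)^{-(j-1)}/\sqrt j\geq\gamma$.
\end{proof}

\begin{Definition}[the example]\label{def:example}
Let $k,j\geq2$ and $L\geq1$ be integers, and let $\alpha\geq1$. In this section we put
\begin{gather*}
N=(k-1)\lfloor j/2\rfloor,\qquad n=NL+j,\qquad a=\alpha n,\\
D_t=2^{L-t+1}\sqrt a,\qquad X_t=\frac{(3D_1)^t}\gamma,\qquad H=\frac{2nX_L}\gamma.
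\end{gather*}
Note that $N+j\leq kj$. Place the vectors of Lemma~\ref{lem:general} in a $j$-dimensional subspace $V$ of $\REAL^{j+N+NL}$. Let $y_i$ and $w_{i,t}$, for $i\in[N]$ and $t\in[L]$, form an orthonormal basis of $V^\perp$. The set $P$ consists of the $j$ \emph{anchors} $Hz_{N+1},\ldots,Hz_{N+j}$ and the \emph{chain points}
\[
p_{i,t}=X_tz_i+D_ty_i+w_{i,t},\qquad i\in[N],\ t\in[L].
\]
For $C\subseteq P$, let $h_i(C)$ be the largest $t$ such that $p_{i,t}\in C$, or $0$ if there is none.
\end{Definition}

\begin{Lemma}\label{lem:example}
The example has the following properties.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $(P,a)$ is a $(k,j,\alpha,H^2)$-instance, and $\ln(H^2)=O(L^2+L\ln(\alpha kj)+j\ln(kj))$.
\item If $C\subseteq P$ contains all the anchors, then $\dist^2(p_{i,t},\spn_j(C))\leq2D_t^2$ for all $i$ and $t$.
\item If $C\subseteq P$ and $h_i(C)<t\leq L$, then $\dist(p_{i,t},\spn_j(C))\geq D_t$.
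\end{enumerate}
\end{Lemma}
\begin{proof}
(i) Partition the chains into $k-1$ groups of size $\lfloor j/2\rfloor$. The vectors $z_i,y_i$ of one group span at most $j$ dimensions, and every point of the group is at distance $1$ from this span. The anchors lie in $V$. Hence $\opt(P,k,j)\leq NL\leq a/\alpha$. Every chain point has squared norm at most $2X_L^2\leq H^2$, so $\norm P^2\leq nH^2\leq H^2a$. The bound on $\ln(H^2)$ follows from the definitions and $n\leq kjL$.

(ii) The anchors span $V$, and $\dist^2(p_{i,t},V)=D_t^2+1$.

(iii) Let $B\subseteq C$ with $|B|\leq j$. If $B$ has no point of chain $i$, then $y_i$ is orthogonal to $B$, and so $\dist(p_{i,t},\spn(B))\geq D_t$.

Otherwise $t\geq2$, and at most $j-1$ points of $B$ are outside chain $i$. Their projections on $V$ are multiples of vectors $z_l$ with $l\neq i$. By Lemma~\ref{lem:general}, there is a unit vector $v\in V$ that is orthogonal to these points and satisfies $\lambda=\ip{v,z_i}\geq\gamma$. Let
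\[
\nu=v-\lambda\sum_{t'<t}X_{t'}w_{i,t'}.
\]
This vector is orthogonal to the points of $B$ outside chain $i$, and also to $p_{i,t'}$ for every $t'<t$. So it is orthogonal to $B$. Since $\lambda X_{t-1}\geq1$, we have $\norm\nu\leq1+2\lambda X_{t-1}\leq3\lambda X_{t-1}$. Thus
\[
\dist(p_{i,t},\spn(B))\geq\frac{\ip{\nu,p_{i,t}}}{\norm\nu}\geq\frac{\lambda X_t}{3\lambda X_{t-1}}=D_1\geq D_t.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:slow}
On the example, Algorithm~\ref{alg} draws at least $kjL/192$ points with probability at least $3/4$.
\end{Lemma}
\begin{proof}
Let $\Psi=\sum_{i=1}^Nh_i(C)$. If $\Psi<NL$, then the current cost is at least $D_L^2>a$ by Lemma~\ref{lem:example}(iii). So the algorithm can stop only when $\Psi=NL$.

While $C$ consists of fewer than $j$ anchors, another anchor has distance at least $\gamma H$ from $\spn_j(C)$. The chain points contribute at most $2NLX_L^2$ to the cost. Hence the first $j$ samples are the $j$ anchors, except with probability at most
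\[
\frac{j\cdot2NLX_L^2}{(\gamma H)^2}=\frac{jNL}{2n^2}\leq\frac18.
\]

Assume that this is the case, so that $\Psi=0$ after $j$ iterations. Consider a later iteration, and write $h_i=h_i(C)$. By Lemma~\ref{lem:example}(iii), the current cost $\Phi$ is at least $\sum_{i:h_i<L}D_{h_i+1}^2$. Sampling $p_{i,h_i+l}$ with $l\geq1$ increases $\Psi$ by $l$, and any other sample leaves it unchanged. By Lemma~\ref{lem:example}(ii), the expected increase is at most
\[
\frac1\Phi\sum_{i:h_i<L}\ \sum_{l\geq1}l\cdot2D_{h_i+1}^2\,4^{-(l-1)}\leq\frac{32}9<4.
\]
After $\lfloor NL/32\rfloor$ further iterations we therefore have $\E\Psi\leq NL/8$, and so $\Pr(\Psi=NL)\leq1/8$. Thus, with probability at least $3/4$, the algorithm draws more than $NL/32$ points. The lemma follows since $N\geq kj/6$.
\end{proof}

\begin{Theorem}[Tight bound for \ALG]\label{thm:tight}
There is an absolute constant $c$ such that the following holds. Let $k,j\geq2$, $\alpha\geq2^{16}j$ and $\ln K\geq c\,(j\ln^2(kj)+\ln\alpha)$. Let $C$ be the output of a call to \ALG$(P,j,a)$. Then the supremum of $\E|C|$ over all $(k,j,\alpha,K)$-instances $(P,a)$, in all dimensions, is
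\[
\Theta\left(kj\cdot\min\br{\sqrt{\ln K},\ \frac{\ln K}{\ln\alpha}}\right).
\]
\end{Theorem}
\begin{proof}
Let $\sigma$ denote the minimum in the statement. For $c\geq1$ the assumption gives $\sigma\geq\sqrt c$ and $\ln(kj)\leq\sqrt{\ln K}$.

For the lower bound, take the example with $L=\lfloor\beta\sigma\rfloor$, where $\beta\in(0,1)$. By Lemma~\ref{lem:example}(i), $\ln(H^2)=O(\beta+1/c)\cdot\ln K$. For a small absolute constant $\beta$ and a large $c$ we get $H^2\leq K$ and $L\geq\beta\sigma/2\geq1$. Lemma~\ref{lem:slow} then gives $\E|C|=\Omega(kj\sigma)$.

For the upper bound we use Theorem~\ref{thm:upper}. If $\alpha\geq j^2$, then $\ln(\alpha/j)\geq\frac12\ln\alpha$. Otherwise $\ln\alpha\leq2\ln j\leq2\sqrt{\ln K}$, and so $\sqrt{\ln K}\leq2\sigma$. In both cases $\E|C|=O(kj\sigma)$.
\end{proof}

\paragraph{Discussion.}
The lower bounds count squared-distance samples. They do not bound the running time of algorithms that have other access to the input, such as those of~\cite{FFSS,FL}. The upper bound is bi-criteria, since Algorithm~\ref{alg} may return more than $k$ subspaces, and we did not optimize its constants. Two questions remain open. One is whether a general sampler can gain the factor $\sqrt{\log(kj\log K)}$ that Corollary~\ref{cor:lower} leaves. The other is whether Theorem~\ref{thm:upper} holds with a slack $\alpha$ that is independent of $j$.

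\end{document}
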